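# Cross-Entropy Loss Functions: A Short Proof of the $\mathcal H$-Consistency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri and Zhong (2023a) proved $\mathcal H$-consistency bounds for the *comp-sum losses*, a family indexed by $\tau\ge0$ that contains cross-entropy, generalized cross-entropy and the mean absolute error. Their bound has four regimes and comes from three nested optimization problems. We give a short, self-contained proof of the full theorem, with the same hypotheses and constants. For all $\tau<2$ at once, two uses of concavity bound the conditional surrogate regret from below by an *affine* function of the conditional zero-one regret. The theorem then follows from linearity of expectation and one maximization in a single variable. For $\tau\ge2$, the proof takes one line and improves the factor $n^{\tau-1}$ to $n$, the number of classes.

## 1. Introduction

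Classifiers are usually trained with cross-entropy and judged by their zero-one error. How well does the first quantity control the second?

Bayes consistency (Zhang, 2004; Bartlett et al., 2006) gives an asymptotic answer for the class of all measurable functions. The *$\mathcal H$-consistency bounds* of Awasthi et al. (2022a,b) give a quantitative answer for a specified hypothesis set $\mathcal H$. The main theorem of Mao et al. (2023a) provides such a bound for every comp-sum loss, through an explicit transformation $\mathcal T_\tau$.

Their proof moves softmax mass between the predicted label and a most likely label. It optimizes in turn over the amount moved, the scores and the conditional probabilities, and then uses the convexity of $\mathcal T_\tau$ to integrate. A later characterization (Mao et al., 2023b) treats these nested problems for general losses. Is it necessary to solve them at all?

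We show that it is not. We keep the transfer of mass, but make its size proportional to a number lying between the two softmax values, and use *the same proportion at every input*. The resulting inequality is affine in the zero-one regret, so it can be integrated directly. The proportion is chosen only at the end.

Section 2 fixes the notation, and Section 3 states the results and explains the argument. Section 4 compares it with earlier proofs. Appendix A credits the ideas we use, and Appendix B contains the complete proofs.

## 2. Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,n\}$ and $n\ge2$, and let $p(x,y)=\mathcal D(Y=y\mid X=x)$. A hypothesis is a measurable function $h\colon\mathcal X\times\mathcal Y\to\mathbb R$. It predicts $\mathsf h(x)=\operatorname{argmax}_y h(x,y)$, with ties going to the largest label. Its zero-one loss is $\ell_{0-1}(h,x,y)=1_{\mathsf h(x)\ne y}$.

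For a loss $\ell$ and a hypothesis set $\mathcal H$, the conditional risk, the risk and their best-in-class values are

$$
\begin{aligned}
\mathcal C_\ell(h,x)&=\sum_y p(x,y)\,\ell(h,x,y), & \mathcal C^*_\ell(\mathcal H,x)&=\inf_{h\in\mathcal H}\mathcal C_\ell(h,x),\\
\mathcal R_\ell(h)&=\mathbb E_x[\mathcal C_\ell(h,x)], & \mathcal R^*_\ell(\mathcal H)&=\inf_{h\in\mathcal H}\mathcal R_\ell(h).
\end{aligned}
$$

The *minimizability gap* is $\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x[\mathcal C^*_\ell(\mathcal H,x)]$. Adding it to the estimation error gives the expected conditional regret:

$$
\mathcal E_\ell(h):=\mathcal R_\ell(h)-\mathcal R^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x\big[\mathcal C_\ell(h,x)-\mathcal C^*_\ell(\mathcal H,x)\big]. \tag{1}
$$

If $\mathcal R^*_\ell(\mathcal H)=\infty$, the last expression serves as the definition.

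The set $\mathcal H$ is *symmetric* if there is a family $\mathcal F$ of real functions such that, at every $x$, the score vectors $(h(x,1),\dots,h(x,n))$, $h\in\mathcal H$, form the set $\{f(x):f\in\mathcal F\}^n$. It is *complete* if $\{h(x,y):h\in\mathcal H\}=\mathbb R$ for every $(x,y)$. Together, these conditions imply that every vector of $\mathbb R^n$ is a score vector at every $x$.

**Comp-sum losses.** For $\tau\ge0$, write $s=\tau-1$ and define, for $u>0$,

$$
\varphi(u)=\frac{u^s-1}{s}\quad(s\neq0),\qquad \varphi(u)=\log u\quad(s=0).
$$

The comp-sum loss with parameter $\tau$ is

$$
\ell_\tau(h,x,y)=-\varphi\left(\frac{e^{h(x,y)}}{\sum_{y'}e^{h(x,y')}}\right).
$$

The values $\tau=0$, $\tau=1$, $\tau\in(1,2)$ and $\tau=2$ give the sum-exponential, logistic, generalized cross-entropy and mean absolute error losses. Since $\varphi'(u)=u^{s-1}$, the function $\varphi$ is increasing, and it is concave for $\tau\le2$. It also satisfies

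$$
\varphi(1)=0,\qquad \varphi(mu)-\varphi(m)=m^s\varphi(u). \tag{2}
$$

## 3. $\mathcal H$-Consistency Bounds for Comp-Sum Losses

### 3.1. $\mathcal H$-Consistency Guarantees

For $\beta\in[0,1]$ and $\tau<2$, set $Z=\frac12\big[(1+\beta)^{\frac1{2-\tau}}+(1-\beta)^{\frac1{2-\tau}}\big]$. With the convention $0\log0=0$, define

$$
\mathcal T_\tau(\beta)=
\begin{cases}
\dfrac{2^{1-\tau}}{1-\tau}\,\big(1-Z^{2-\tau}\big) & \tau\in[0,1),\\[2mm]
\dfrac{1+\beta}2\log(1+\beta)+\dfrac{1-\beta}2\log(1-\beta) & \tau=1,\\[2mm]
\dfrac{Z^{2-\tau}-1}{(\tau-1)\,n^{\tau-1}} & \tau\in(1,2),\\[2mm]
\dfrac{\beta}{(\tau-1)\,n^{\tau-1}} & \tau\in[2,\infty).
\end{cases} \tag{3}
$$

This function is continuous, vanishes at $0$ and is strictly increasing (see Lemma B.2 for $\tau<2$). Let $\Gamma_\tau$ be its inverse, extended beyond $\mathcal T_\tau(1)$ in any non-decreasing way.

**Theorem 3.1 ($\mathcal H$-consistency bounds; Mao et al., 2023a, Theorem 3.1).** *Let $\mathcal H$ be symmetric and complete, and let $\tau\ge0$. For every distribution and every $h\in\mathcal H$,*

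$$
\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1}}(\mathcal H)\le\Gamma_\tau\Big(\mathcal R_{\ell_\tau}(h)-\mathcal R^*_{\ell_\tau}(\mathcal H)+\mathcal M_{\ell_\tau}(\mathcal H)\Big)-\mathcal M_{\ell_{0-1}}(\mathcal H).
$$

We prove this in Appendix B. For $\tau<2$, the argument uses one constant and one family of affine functions of $\beta$, indexed by $|t|<1$:

$$
c=\min\{2^{-s},n^{-s}\},\qquad L_t(\beta)=\frac{1+\beta}2\,\varphi(1+t)+\frac{1-\beta}2\,\varphi(1-t). \tag{4}
$$

At an input with zero-one regret $\delta$, let $m$ be the largest softmax value, capped at $1/2$. Moving mass $mt$ from the predicted label to a most likely label shows that the surrogate regret is at least $cL_t(\delta)$ (Lemma B.1). Because $L_t$ is affine, the same inequality holds between the expected regrets. The upper envelope of the lines $cL_t$ is exactly $\mathcal T_\tau$ (Lemma B.2).

For $\tau\ge2$, a direct comparison gives

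$$
\mathcal E_{\ell_{0-1}}(h)\le(\tau-1)\,n\;\mathcal E_{\ell_\tau}(h). \tag{5}
$$

This is the stated bound when $\tau=2$, and it has a smaller constant when $\tau>2$.

### 3.2. Tightness

The envelope formula also recovers the optimality of $\mathcal T_\tau$ for $\tau\le1$.

**Theorem 3.2 (Tightness; cf. Mao et al., 2023a, Theorem 3.2).** *Let $\mathcal H$ be symmetric and complete, and let $\tau\in[0,1]$, $\beta\in[0,1]$ and $\epsilon>0$. Some distribution and some $h\in\mathcal H$ satisfy $\mathcal E_{\ell_{0-1}}(h)=\beta$ and $\mathcal E_{\ell_\tau}(h)\le\mathcal T_\tau(\beta)+\epsilon$. If $n=2$, one can take $\epsilon=0$.*

The original statement has no $\epsilon$, but for $n\ge3$ its example sets some $e^{h(x,y)}$ to zero. We use the same example with finite scores.

## 4. Comparison of Proofs

The table shows what replaces each step of the original proof when $\tau<2$.

| Step | Mao et al. (2023a) | This paper |
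|---|---|---|
| Choose the mass to move | Closed-form supremum for all scores and probabilities | One proportion $t$, chosen after integrating |
| Eliminate the scores | Infimum of that closed form over $n$ scores, by regime | Concavity of $\varphi$ and (2) |
| Eliminate the total probability of the two labels | Differentiation of the resulting piecewise formula | Concavity of $\varphi$ |
| Integrate over $x$ | Convexity of $\mathcal T_\tau$ and a theorem of Awasthi et al. (2022b) | Linearity of expectation |

The later route of Mao et al. (2023b) defines the transformation by the nested problem, proves a separate theorem that simplifies it for losses convex in the softmax value, and evaluates the result for each loss. It applies to more losses than we consider. It still needs the convexity of the transformation, and its simplification excludes $\tau>2$, where $-\varphi$ is not convex. In the present proof, the nested problem is never formed and no outside result is used.

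## 5. Conclusion

For $\tau<2$, the comp-sum bounds follow from the concavity and the scaling law of a single function. The first three regimes of (3) are one envelope of lines. The constant changes at $\tau=1$ only because the minimum of $m^{\tau-1}$ over $[1/n,1/2]$ passes from one endpoint to the other.

## Appendix A. Related work

**Comp-sum losses.** Theorem 3.1, the transfer of softmax mass between two labels, and the tightness example are due to Mao et al. (2023a). The closest later work is Mao et al. (2023b); see also Mao et al. (2024a) and Zhong (2025, Theorems 4.2 and 4.3). For a convex loss $\Phi$ of the softmax value, it arrives at the transformation

$$
\inf_{m\in[1/n,\,1/2]}\ \sup_{|\mu|\le m}\Big\{\Phi(m)-\tfrac{1+\beta}2\,\Phi(m+\mu)-\tfrac{1-\beta}2\,\Phi(m-\mu)\Big\}.
$$

With $\Phi=-\varphi$ and $\mu=mt$, this is the envelope in Lemma B.2. That variational expression and the interval $[1/n,1/2]$ are therefore theirs. Our contribution is the direct route to it: the explicit choice of $m$, the three-line inequality of Lemma B.1, and integration before optimization. Mao et al. (2024b) extend the bounds, loss by loss, to top-$k$ classification.

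**Calibration functions.** The quantity $\sup_tL_t(\beta)$ has the form of the $\psi$-transform of a convex margin loss in Bartlett et al. (2006). Ávila Pires and Szepesvári (2016) reduce multi-class calibration functions to binary ones for several losses, including the logistic loss. Integrating affine lower bounds is the classical device behind Jensen's inequality.

**Pinsker-type inequalities.** Cortes et al. (2025) use such inequalities for logit-adjusted losses, and Beretta et al. (2026) prove sharp ones for the proper Tsallis losses. These arguments give square-root bounds, rather than the exact function $\Gamma_\tau$.

## Appendix B. Proofs of the $\mathcal H$-consistency bounds (Theorem 3.1) and tightness (Theorem 3.2)

Fix $h\in\mathcal H$. At an input $x$, write $p_y=p(x,y)$ and let $q$ be the softmax of $h(x,\cdot)$. Let $a$ maximize $p_y$, and let $b=\mathsf h(x)$, so that $q_b=\max_yq_y\ge1/n$.

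By symmetry and completeness, every label can be predicted at $x$, and every probability vector $r$ with positive entries occurs as a softmax at $x$. The conditional regrets of $\ell_{0-1}$ and $\ell_\tau$ are therefore

$$
\delta=p_a-p_b,\qquad \Delta=\sup_r\sum_yp_y\big[\varphi(r_y)-\varphi(q_y)\big]\ge0. \tag{6}
$$

By (1), $\mathcal E_{\ell_{0-1}}(h)=\mathbb E[\delta]$ and $\mathcal E_{\ell_\tau}(h)=\mathbb E[\Delta]$. Recall $c$ and $L_t$ from (4).

**Lemma B.1.** *If $\tau<2$, then $\Delta\ge cL_t(\delta)$ for every $x$ and every $t\in[0,1)$.*

*Proof.* Concavity gives $L_t(0)\le\varphi(1)=0$. Since $\Delta\ge0$, we may assume that $L_t(\delta)>0$, and then $a\ne b$. Put $m=\min\{q_b,\frac12\}$. Then $\frac1n\le m\le\frac12$, so $m^s\ge c$. Also $q_a\le m\le q_b$, because $q_a\le q_b$ and $q_a+q_b\le1$.

In (6), take the vector $r$ obtained from $q$ by moving mass $mt<q_b$ from $b$ to $a$:

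$$
\begin{aligned}
\Delta&\ge p_a\big[\varphi(q_a+mt)-\varphi(q_a)\big]-p_b\big[\varphi(q_b)-\varphi(q_b-mt)\big]\\
&\ge p_a\big[\varphi(m+mt)-\varphi(m)\big]-p_b\big[\varphi(m)-\varphi(m-mt)\big]\\
&=m^s\big[p_a\,\varphi(1+t)+p_b\,\varphi(1-t)\big].
\end{aligned}
$$

The second line holds because $q_a\le m\le q_b$ and a concave function has non-increasing increments. The third is (2). The last bracket equals $L_t(\delta)-(1-p_a-p_b)L_t(0)$, which is at least $L_t(\delta)$. Hence $\Delta\ge m^sL_t(\delta)\ge cL_t(\delta)$. $\square$

**Lemma B.2.** *If $\tau<2$ and $\beta\in[0,1]$, then $\mathcal T_\tau(\beta)=c\sup_tL_t(\beta)$, where $t$ ranges over either $[0,1)$ or $(-1,1)$. Moreover, $\mathcal T_\tau$ is strictly increasing.*

*Proof.* Let $\beta<1$. By the definition of $Z$, there is a $t\in[0,1)$ with

$$
1\pm t=(1\pm\beta)^{\frac1{1-s}}/Z,\qquad\text{so that}\qquad(1\pm\beta)(1\pm t)^{s-1}=Z^{1-s}.
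$$

The second identity shows that $t$ is a stationary point, hence a maximizer, of the concave function $t\mapsto L_t(\beta)$. For $s\ne0$, it also gives

$$
sL_t(\beta)+1=\tfrac{1+t}2\,Z^{1-s}+\tfrac{1-t}2\,Z^{1-s}=Z^{1-s}.
$$

Thus $cL_t(\beta)=c\,(Z^{2-\tau}-1)/(\tau-1)$. This is (3), since $c=2^{1-\tau}$ for $\tau<1$ and $c=n^{1-\tau}$ for $\tau>1$. For $s=0$, we have $c=Z=1$ and $t=\beta$, which again gives (3). For $\beta=1$, we have $L_t(1)=\varphi(1+t)$, and both sides of the claimed identity equal $c\,\varphi(2)$.

Finally, the lines $L_t$ with $t\ge0$ have non-negative slope. For $0<\beta<1$, the maximizing line has $t>0$ and so has positive slope. The envelope is therefore strictly increasing. $\square$

**Proof of Theorem 3.1.** By (1), it suffices to show that $\mathbb E[\Delta]\ge\mathcal T_\tau(\mathbb E[\delta])$ and then apply $\Gamma_\tau$.

Let $\tau<2$. Since $L_t$ is affine, Lemma B.1 gives $\mathbb E[\Delta]\ge cL_t(\mathbb E[\delta])$ for every $t\in[0,1)$. Take the supremum over $t$ and use Lemma B.2.

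Let $\tau\ge2$, so that $s\ge1$ and $q_y^s\le q_y$. Letting $r$ in (6) tend to the point mass at $a$ gives

$$
s\Delta\ \ge\ p_a-\sum_yp_yq_y^s\ \ge\ \sum_y(p_a-p_y)\,q_y\ \ge\ \delta\,q_b\ \ge\ \frac\delta n .
$$

Taking expectations proves (5), and the theorem follows because $n\le n^s$. $\square$

**Proof of Theorem 3.2.** Concentrate the distribution on one input, with $p=(\frac{1+\beta}2,\frac{1-\beta}2,0,\dots,0)$. Choose $h$ with $q_1=q_2=m$ and all other entries of $q$ equal, where $m=\frac12$ if $n=2$ and $m\in(\frac1n,\frac12)$ otherwise. Then $h$ predicts label $2$, so $\delta=\beta$.

For any $r$ in (6), write $r_1=\frac{1+t}2$ with $|t|<1$, so that $r_2\le\frac{1-t}2$. Since $\tau\le1$, we have $c=2^{-s}$. The monotonicity of $\varphi$, identity (2) and Lemma B.2 give

$$
p_1\varphi(r_1)+p_2\varphi(r_2)\le\varphi(\tfrac12)+2^{-s}L_t(\beta)\le\varphi(\tfrac12)+\mathcal T_\tau(\beta).
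$$

Hence $\Delta\le\mathcal T_\tau(\beta)+\varphi(\frac12)-\varphi(m)$. The difference $\varphi(\frac12)-\varphi(m)$ vanishes if $n=2$, and otherwise tends to $0$ as $m\to\frac12$. $\square$
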